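# On the minimax rate of nonparametric estimation for a quantum pairwise interaction point process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe, once, the particle positions of an interacting Bose gas in grand canonical equilibrium on a $d$-dimensional torus of volume $V$. This point process depends on a known thermal length $\hbar$, and its limit as $\hbar\to0$ is the classical pairwise interaction point process. We consider sufficiently large bounded classes of superstable finite range pair potentials with $s$ continuous derivatives, where $s\ge3$ and $s>d/2$. We prove that the minimax $L^2$ rate for estimating the potential is
$$\max\Big\{V^{-\frac{s}{2s+d}},\ (\hbar^4/V)^{\frac{s}{2s+d+4}}\Big\},$$
uniformly in $\hbar\in(0,1]$. The upper bound requires no mixing, low density or uniqueness condition. The lower bound is proved near dilute repulsive gases, and it holds for every quantum measurement of the system.

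**Keywords:** pairwise interaction point process, Bose gas, nonparametric estimation, minimax rate, Feynman-Kac formula, Hamiltonian learning.

## 1 Introduction

Pairwise interaction point processes come from statistical physics, and their basic statistical problem is to recover the forces between particles from one picture of their positions. Nonparametric methods for the classical model include integral equations [9], basis expansions of the pseudo-likelihood [2] and the kernel estimator of Morsli [17]. The last one counts *isolated pairs*: when two points have no other neighbour, the Georgii-Nguyen-Zessin formula exposes their interaction directly. Its variance is of order $1/(b^dV)$ for a bandwidth $b$, which corresponds to the rate $V^{-s/(2s+d)}$ under smoothness $s$.

We study the same problem for quantum particles. Pictures of continuum quantum gases with single atom resolution now exist [21]. Without interaction, such a picture of a Bose gas is the boson process of Macchi [16]. With interaction, each observed point carries a hidden Brownian path, and the potential acts on the paths. The conditional intensity of the visible points is then no longer an explicit finite range function of the potential, so the estimators of [2] and [17] do not apply.

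Henderson [13] observed that the pair correlation determines the potential of a classical or quantum fluid. Lemm and Uhlig [14] proposed Bayesian reconstruction of potentials from position measurements. Quantitative results on learning a Hamiltonian from its Gibbs state ([1], [3], [7]) concern lattice systems with finitely many parameters. They use many independent copies and measurements in several bases. In the continuum, [6] learns external potentials from the dynamics of free fermions. We know of no earlier convergence rate for a quantum pair potential estimated from a single point pattern.

Our goal is to determine this rate. For smooth superstable finite range potentials on a torus, we obtain its exact order jointly in the volume and in $\hbar$. The classical rate survives precisely when $\hbar$ is at most of the order of the classical bandwidth $V^{-1/(2s+d)}$. For fixed $\hbar>0$ the rate is that of an inverse problem which loses two derivatives. One picture attains this rate whatever the phase of the gas, and no other quantum measurement improves it in the minimax sense.

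There are two main steps. We carry the isolated pairs of [17] over to the hidden paths, which gives strong convexity of the log-partition function in a weak norm. Strong convexity is also the route taken on the lattice in [1]. We then show that each observed Fourier pair statistic is within $O(\sqrt V)$ of the corresponding hidden sufficient statistic, uniformly in the frequency. This bound takes the place of mixing.

The estimator involves the partition function, and we make no claim about its computational cost. We do not treat fermions or limit distributions.

Section 2 describes the process. Section 3 contains the assumptions, the two variance bounds and the minimax results. All proofs are in Section 4.

## 2 Basic tools

Let $\Lambda=(\mathbb R/L\mathbb Z)^d$ and $V=L^d$. Functions on $\mathbb R^d$ supported in a fixed ball around the origin $o$ are viewed as functions on $\Lambda$, for $L$ large. For a configuration $\mathbf x=(x_1,\dots,x_N)$ and a parameter $\theta=(\alpha,g)$, put
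$$\Phi_f(\mathbf x)=\frac12\sum_{i\ne j}f(x_i-x_j),\qquad U_\theta=\Phi_g-\alpha N .$$
The classical process with activity $e^\alpha$ and pair potential $g$ has density proportional to $e^{-U_\theta}$ with respect to the unit rate Poisson process. Its quantum version has three descriptions, which are equivalent by the Feynman-Kac formula (see [12]).

**Paths.** Take $N\ge0$, $x\in\Lambda^N$, a permutation $\pi$, and vectors $y_i\in\mathbb R^d$ with $x_i+y_i=x_{\pi(i)}$ in $\Lambda$. Let $P$ be the law of independent standard Brownian bridges $B_i$ on $[0,1]$. Set
$$\omega_i(t)=x_i+ty_i+\hbar B_i(t),\qquad \mathbf X_t=\{\omega_i(t)\}_{i\le N},\qquad \bar F=\int_0^1F(\mathbf X_t)\,dt .$$
With counting measure on $(N,\pi,y)$, define the probability
$$\mathbb P_\theta=\frac1{Z(\theta)\,N!}\exp\Big(-\sum_i\frac{|y_i|^2}{2\hbar^2}-\bar U_\theta\Big)\,dx\,P(dB).\tag{2.1}$$
We observe only $\mathbf X=\mathbf X_0$. Every $\mathbf X_t$ has the same translation invariant law. At distinct points $x_i$, the unnormalized density of $\mathbf X$ tends to the classical one as $\hbar\to0$.

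**Loops.** Joining the paths along the cycles of $\pi$ gives loops $\ell$ of integer duration $|\ell|$. Let $z=(2\pi\hbar^2)^{d/2}$. Let $W^j_{x,x}$ be the unnormalized bridge measure of duration $j$ for the generator $\frac{\hbar^2}2\Delta$ on $\Lambda$. The configuration of loops has law
$$Z(\theta)^{-1}e^{-\bar U_\theta}\sum_{m\ge0}\frac{\nu^{\otimes m}}{m!},\qquad \nu=\sum_{j\ge1}\frac{z^j}{j}\int_\Lambda W^j_{x,x}\,dx.\tag{2.2}$$

**Operators.** On the Fock space $\bigoplus_NL^2_{\rm sym}(\Lambda^N)$ let
$$H=-\tfrac{\hbar^2}2\Delta+U_\theta-N\log z,\qquad \rho=e^{-H}/Z(\theta),\qquad\langle A\rangle=\operatorname{Tr}\rho A .$$
Then $\operatorname{Tr}\rho=1$, and $\mathbf X$ is the outcome of measuring the positions in the state $\rho$. For $0\le u\le u+t\le1$,
$$\mathrm E[F(\mathbf X_u)F(\mathbf X_{u+t})]=\operatorname{Tr}(\rho^{1-t}F\rho^tF).\tag{2.3}$$
We write $\lambda_m$ for the eigenvalues of $H$ and $p_m=e^{-\lambda_m}/Z$. Matrix elements in a real eigenbasis are denoted by $A_{lm}$.

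The operator $\Omega=\rho^{1/2}$ has, in each sector, a kernel
$$\Omega(x,x')\propto\sum_{\pi,y}\int e^{-\mathcal V}P(dB),\qquad \mathcal V=\sum_i\frac{|y_i|^2}{\hbar^2}+\int_0^{1/2}U_\theta\big(x+2ty+\hbar B(t)\big)dt.\tag{2.4}$$
Here $x_i+y_i=x'_{\pi(i)}$ and the bridges have duration $1/2$. The pair $(\mathbf X_0,\mathbf X_{1/2})$, each listed in random order, has density $\Omega(x,x')^2$. Given this pair, the first halves of the paths are distributed proportionally to the integrand in (2.4).

Finally, Poisson summation over $q\in(2\pi/L)\mathbb Z^d$ gives, for $\hbar\le1$ and $L$ large,
$$\frac zV\sum_qe^{-\hbar^2|q|^2/2}=\sum_{m\in\mathbb Z^d}e^{-L^2|m|^2/2\hbar^2}\le2.\tag{2.5}$$

## 3 Assumptions and the main results

Fix $R>0$, $M\ge1$ and an integer $s\ge3$ with $s>d/2$. In a configuration, let $n_i$ be the number of indices $j$, including $i$, with $|x_i-x_j|\le R$.

**Condition $\mathscr S(M)$.** We have $|\alpha|\le M$. The function $g$ is even, of class $C^s$ and supported in the ball $B(o,R)$, with $\|\partial^\gamma g\|_\infty\le M$ for $|\gamma|\le s$. Every finite configuration in $\mathbb R^d$ satisfies
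$$\sum_{i\ne j}g(x_i-x_j)\ge\frac1M\sum_in_i-MN.\tag{3.1}$$

Let $\Theta=\Theta(M)$ be the convex set of these parameters. Inequality (3.1) is superstability in the sense of Ruelle [19]. It allows attraction, and it holds for large $M$ whenever $g\ge0$ and $g(o)>0$. By repeating a configuration periodically, one sees that it also holds on $\Lambda$. In particular $N$ has Gaussian tails for fixed $L$ and $\hbar$.

Physically, $g$ is the potential divided by the temperature, and $\sqrt{2\pi}\,\hbar$ is the thermal wavelength. Since $M$ and the unit of length are arbitrary, every positive temperature and every activity is covered.

Throughout, $\hbar\in(0,1]$ is known and $L\ge L_0$. Unless stated otherwise, $L_0$ and the positive constants $c,C$ depend only on $(d,s,R,M)$.

### 3.1 Behaviour of the variance of pair statistics

Let $\mathcal F$ be the unitary Fourier transform on $\mathbb R^d$, and put
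$$\|\phi\|_*^2=\int_{\mathbb R^d}\frac{|\mathcal F\phi(k)|^2}{1+\hbar^2|k|^2}\,dk .$$

**Theorem 3.1.** *There is a constant $C_0$ with the following property. Let $\theta\in\Theta$ and $h=(a,\phi)$, where $a\in\mathbb R$ and $\phi$ is even, continuous and supported in $B(o,R)$. Then*
$$\operatorname{Var}_\theta(\bar U_h)\ge cV\,\mathcal Q(h),\qquad\text{where}\quad\mathcal Q(h)=\|\phi\|_*^2+\big(|a|-C_0\|\phi\|_2\big)_+^2 .$$

Fix a smooth even function $\chi$, equal to $1$ on $B(o,R)$ and supported in $B(o,2R)$. The difference between an observed pair statistic and its hidden counterpart is
$$\zeta(\phi)=\Phi_\phi(\mathbf X)-\bar\Phi_\phi .$$

**Theorem 3.2.** *Let $f_k(x)=\chi(x)\cos(k\cdot x)$. For all $\theta\in\Theta$ and $k\in\mathbb R^d$,*
$$\mathrm E_\theta\,\zeta(f_k)^2\le CV .$$

No such bound is asserted for the variance of either term of $\zeta(f_k)$, which one expects to be of order $V^2$ when phases coexist.

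### 3.2 Minimax rate of a nonparametric estimator

Define the frequency $K\ge1$ and the numbers $\tau,\delta$ by
$$K^{2s+d}\tau^2=V,\qquad\tau=1+\hbar^2K^2,\qquad\delta=K^{-2s}/\tau.\tag{3.2}$$
Up to constant factors, $K^{-s}$ equals
$$r(V,\hbar)=\max\Big\{V^{-\frac s{2s+d}},\ (\hbar^4/V)^{\frac s{2s+d+4}}\Big\}.$$

Call a subset of $\Theta$ a *$\delta$-net* if, for every $\theta\in\Theta$, it contains some $\theta^\star$ with
$$\sup_{\vartheta\in\Theta}\big|\mathrm E_\vartheta[U_\theta(\mathbf X)-U_{\theta^\star}(\mathbf X)]\big|\le\delta V.\tag{3.3}$$
Let $\Theta_\delta$ be a $\delta$-net of minimal cardinality. It is finite by Proposition 1 below. Our estimator is
$$\widehat\theta=(\widehat\alpha,\widehat g)\in\operatorname*{arg\,min}_{\vartheta\in\Theta_\delta}\big\{U_\vartheta(\mathbf X)+\log Z(\vartheta)\big\}.\tag{3.4}$$
This contrast is not the likelihood of $\mathbf X$. It combines the classical energy of the observed points with the quantum partition function.

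**Theorem 3.3.** *For all $L\ge L_0$ and $\hbar\in(0,1]$,*
$$\sup_{\theta\in\Theta}\mathrm E_\theta\big[\|\widehat g-g\|_2^2+|\widehat\alpha-\alpha|^2\big]\le C\,r(V,\hbar)^2 .$$

A general quantum measurement is a positive operator valued measure $\mathsf M$ on the Fock space. Its outcome has law $\operatorname{Tr}\rho\,\mathsf M(\cdot)$. Observing $\mathbf X$ is one example.

**Theorem 3.4.** *Let $M\ge2$, and let $(\alpha_0,g_0)\in\Theta(M/2)$ satisfy*
$$g_0\ge0,\qquad e^{\alpha_0}\le\tfrac12(2\pi)^{-d/2},\qquad e^{\alpha_0}\int g_0<\tfrac1{16}.\tag{3.5}$$
*There are $c,L_0$, depending also on $(\alpha_0,g_0)$, such that for $L\ge L_0$ and $\hbar\in(0,1]$, every estimator $\widetilde g$ based on any measurement of one copy of $\rho$ satisfies*
$$\sup\ \mathrm E_{(\alpha_0,g)}\|\widetilde g-g\|_2^2\ge c\,r(V,\hbar)^2 .$$
*The supremum is over $(\alpha_0,g)\in\Theta(M)$ with $g\ge0$ and $\|g-g_0\|_\infty\le r(V,\hbar)$.*

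A parameter satisfying these assumptions exists as soon as $M$ is large. This gives the following.

**Corollary 1.** *Let $M\ge M_0(d,s,R)$. The minimax squared $L^2$ risk for $g$ over $\Theta(M)$ lies between $c\,r(V,\hbar)^2$ and $C\,r(V,\hbar)^2$, for all $L\ge L_0$ and $\hbar\in(0,1]$. This holds whether one observes only $\mathbf X$ or may choose any measurement of one copy of $\rho$.*

## 4 Proofs

### 4.1 Moment bounds

Let $n_i(t)$ and $n_i^+(t)$ count the points of $\mathbf X_t$ within distance $R$ and $5R$ of $\omega_i(t)$. Let $\hbar v_i$ and $\hbar v_i'$ be the norms of the displacements of $\omega_i$, lifted to $\mathbb R^d$, over $[0,\frac12]$ and $[\frac12,1]$. Put
$$Y_i=v_i+v_i'+n_i^+(0)+n_i^+(1)+\int_0^1n_i(t)\,dt .$$

Bounds on local particle numbers in Bose gases go back to Park [18]. We need uniformity in $\hbar$, and we give a proof based on an energy-entropy inequality of the type in [10].

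**Lemma 1.** *For $\theta\in\Theta$, $p\ge1$ and $r>0$, the number of points of $\mathbf X$ in a ball of radius $r$ has $p$-th moment at most $C_{p,r}$. Moreover $\mathrm E\sum_iY_i^p\le C_pV$.*

*Proof.* *Step 1: localized superstability.* Let $\varphi(x)=e^{-\eta|x|}$, with the torus distance, and $\varphi_i=\varphi(x_i)$. Put
$$S=\sum_i\varphi_i^2,\qquad T=\sum_i\varphi_i^2n_i,\qquad W_i=\sum_{j\neq i}g(x_i-x_j).$$
Apply (3.1) to $\{x_i:\varphi_i^2>u\}$ and integrate over $u>0$. Each pair then receives the weight $\min(\varphi_i^2,\varphi_j^2)$. For a pair within distance $R$, this weight lies between $e^{-2\eta R}\varphi_i^2$ and $\varphi_i^2$. Hence, for a small fixed $\eta\le1$,
$$\sum_i\varphi_i^2W_i\ge\big(M^{-1}e^{-2\eta R}-M(1-e^{-2\eta R})\big)T-MS\ge\frac T{2M}-MS.\tag{4.1}$$
The Cauchy-Schwarz inequality over a partition into cubes of diameter between $R/2$ and $R$ also gives $S^2\le CT$.

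*Step 2: counts.* For an operator $A$ and $\epsilon\in\mathbb R$, the inequality $u\le e^u$ yields
$$\sum_{l,m}p_m|A_{lm}|^2(\lambda_m-\lambda_l-\epsilon)\le e^{-\epsilon}\langle AA^*\rangle.\tag{4.2}$$
Fix an integer $p\ge0$ and let $w=(1+S)^{p/2}$. Let $e_q=V^{-1/2}e^{iq\cdot x}$, and let $a(\cdot)$ be the annihilation operator. We apply (4.2) with
$$A_q=w\,a(\varphi e_q),\qquad\epsilon_q=\hbar^2|q|^2/2-\log z,$$
and sum over $q$.

Let $\Psi$ be an $N$-particle eigenfunction with eigenvalue $\lambda$, and let $F=w(x_1,\dots,x_{N-1})\varphi(x_N)$. Then $A_q\Psi$ is $\sqrt N$ times the $q$-th Fourier coefficient of $F\Psi$ in $x_N$. By Parseval's identity, in the sense of quadratic forms,
$$\begin{aligned}\sum_q\langle A_q\Psi,(\lambda-H-\epsilon_q)A_q\Psi\rangle&=N\langle F\Psi,(\lambda-H+W_N-\alpha)F\Psi\rangle\\&=N\int\Big(F^2(W_N-\alpha)-\frac{\hbar^2}2|\nabla F|^2\Big)\Psi^2 .\end{aligned}$$
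Here $|\nabla F|^2\le(p^2+1)F^2$.

On the right side of (4.2) we use $a(f)a^*(f)=\|f\|_2^2+a^*(f)a(f)$, the identity $\sum_qa^*(\varphi e_q)a(\varphi e_q)=S$, and (2.5). The result is
$$\mathrm E\sum_i\varphi_i^2(1+S-\varphi_i^2)^pW_i\le C_p\,\mathrm E(1+S)^{p+1}.$$
Replacing $(1+S-\varphi_i^2)^p$ by $(1+S)^p$ changes the sum by at most $pM(1+S)^{p-1}T$.

Let $I_p=\mathrm E(1+S)^p(1+T)$, which is finite. By (4.1) and $(1+S)^2\le C(1+T)$, we get $I_0\le C\sqrt{I_0}$ and $I_p\le C_pI_{p-1}$ for $p\ge1$. So every $I_p$ is bounded. Translation invariance gives the first assertion. Covering $\Lambda$ by balls then gives $\mathrm E\sum_in_i^+(t)^p\le C_pV$ for every $t$.

*Step 3: displacements.* Let $W_i(t)$ be $W_i$ evaluated in $\mathbf X_t$. Multiplying (2.1) by $\exp\int_0^{1/2}W_i(t)dt$ removes the interaction of the $i$-th path during $[0,\frac12]$. A further factor $e^{v_i^2/2}$ turns its heat kernel into $2^{d/2}$ times the heat kernel of duration $1$. Put
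$$b_q=2^{d/2}(e^\alpha z)^{1/2}e^{-\hbar^2|q|^2/2},\qquad N_q=\langle a^*(e_q)a(e_q)\rangle .$$
The Feynman-Kac formula and the Cauchy-Schwarz inequality give
$$\mathrm E\sum_ie^{v_i^2/2+\int_0^{1/2}W_i}=\sum_qb_q\operatorname{Tr}\big(a^*(e_q)\,\Omega\,a(e_q)\,\Omega\big)\le\sum_qb_q\sqrt{N_q(1+N_q)} .$$
The last sum is at most $C\sum_q(b_q^2+N_q)$, which is at most $CV$ by (2.5) and $\sum_qN_q=\mathrm EN$. Since
$$\frac{v_i^2}2\le\Big(\frac{v_i^2}2+\int_0^{1/2}W_i\Big)_++M\int_0^1n_i(t)\,dt,$$
Step 2 yields $\mathrm E\sum_iv_i^p\le C_pV$. The second halves of the paths have the same law as the first halves, which covers $v_i'$. □

Call a set $I$ of at most four indices a *cluster* if the points $x_i$, $i\in I$, are within $5R$ of each other.

**Lemma 2.** *Let $\Omega_I=\sum_\gamma|(\hbar\partial_x)^\gamma\Omega|$, summed over the multi-indices $|\gamma|\le3$ in the variables $x_i$, $i\in I$. Then*
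$$\sum_N\iint\sum_{I\text{ cluster}}\Omega_I^2\,dx\,dx'\le CV .$$

*Proof.* By (2.4), $(\hbar\partial_x)^\gamma\Omega/\Omega$ is the conditional expectation of $e^{\mathcal V}(\hbar\partial_x)^\gamma e^{-\mathcal V}$ given $(x,x')$. Every derivative $(\hbar\partial_x)^{\gamma'}\mathcal V$ with $0\ne\gamma'\le\gamma$ is bounded by $C\max_{i\in I}Y_i$. Each $i$ belongs to at most $CY_i^3$ clusters. By Jensen's inequality, the left side is at most $C\,\mathrm E\sum_iY_i^9$. □

### 4.2 Proof of Theorem 3.1

*Proof.* We first consider one isolated pair. For independent bridges $B,B'$ let
$$J_k=\int_0^1e^{i\hbar k\cdot(B(t)-B'(t))}dt,\qquad\lambda=\sqrt2\,\hbar|k| .$$
The phase is $\lambda$ times a one-dimensional bridge, so
$$\mathrm E|J_k|^2=\iint e^{-\lambda^2|t-u|(1-|t-u|)/2}\,dt\,du\ge\frac c{1+\lambda^2}.$$

We also have $\mathrm E|J_k|^4\le C(1+\lambda^2)^{-2}$. To see this, we may assume $\lambda\ge1$ and, by time reversal, integrate over $[0,\frac12]$ only. On this interval the bridge has a bounded density with respect to a Brownian motion $w$. Itô's formula gives
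$$\frac{\lambda^2}2\int_0^{1/2}e^{i\lambda w}dt=1-e^{i\lambda w(1/2)}+i\lambda\int_0^{1/2}e^{i\lambda w}dw,$$
and the right side has $L^4$ norm at most $C\lambda$.

Let $G=\{\sup_t|B(t)|\le r\}$. By the Cauchy-Schwarz inequality we can fix $r=r(d)$ so large that $P(G)\ge\frac12$ and $\mathrm E[|J_k|^2;B,B'\in G]\ge c/(1+\lambda^2)$ for all $k$. Plancherel's identity gives
$$\int_{\mathbb R^d}\mathrm E\Big[\Big(\int_0^1\phi\big(u+\hbar B(t)-\hbar B'(t)\big)dt\Big)^2;\,B,B'\in G\Big]du\ge c\|\phi\|_*^2.\tag{4.3}$$
The integrand vanishes for $|u|>R+2r$.

Choose at least $cV$ cubes $D\subset\Lambda$ of side $4(R+2r)$, at mutual distances larger than $R+2r$. A *short loop of $D$* is a loop $x+\hbar B$ of duration $1$ with $x\in D$ and $B\in G$. The restriction $\nu_D$ of $\nu$ to these loops is $dx\,P(dB)$ on $D\times G$.

Condition on all loops that are not short loops of a chosen cube. Short loops of different cubes do not interact, so by (2.2) the cubes are conditionally independent. Moreover $\bar U_h$ is a constant plus $\sum_DF_D$, where $F_D$ depends on the short loops of $D$ and $F_D(\emptyset)=0$. Hence
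$$\operatorname{Var}\bar U_h\ge\sum_D\mathrm E\,\sigma_D^2,$$
where $\sigma_D^2$ is the conditional variance of $F_D$.

Let $m_D$ be the time average of the number of conditioned paths within distance $R+r$ of $D$. By Lemma 1, $m_D\le C$ with probability at least $\frac12$. We work on this event.

The energy of $j$ short loops is at least $-Cj$ by (3.1), and it is at most $C$ when $j\le2$. So the conditional law dominates $c(\delta_\emptyset+\nu_D+\frac12\nu_D^{\otimes2})$. Writing $\mu$ for the conditional mean of $F_D$, we obtain
$$C\sigma_D^2\ge\mu^2+\int(F_D(\ell)-\mu)^2d\nu_D+\iint(F_D(\ell,\ell')-\mu)^2d\nu_D^{\otimes2}.$$
Consequently, with a larger constant,
$$C\sigma_D^2\ge\int F_D(\ell)^2d\nu_D+\iint\big(F_D(\ell,\ell')-F_D(\ell)-F_D(\ell')\big)^2d\nu_D^{\otimes2}.$$

The second difference equals $\int_0^1\phi(\ell(t)-\ell'(t))dt$. Since $|D\cap(D+u)|\ge c$ for $|u|\le R+2r$, the double integral is at least $c\|\phi\|_*^2$ by (4.3).

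Next, $F_D(\ell)+a$ is the $\phi$-interaction of $\ell$ with the conditioned paths. By Minkowski's inequality, its norm in $L^2(\nu_D)$ is at most $m_D\|\phi\|_2$. So the single integral is at least $c(|a|-C_0\|\phi\|_2)_+^2$. Summing over $D$ finishes the proof. □

### 4.3 Proof of Theorem 3.2

Comparing a variance with its imaginary time average through commutators is a known device, used for instance in [15]. The usual double commutator bound grows like $\hbar^2|k|^2$. We remove this growth by filtering out the recoil energy $\hbar^2|k|^2$ of the pair.

*Proof.* By mollifying and slightly contracting $g$, we can write it as a uniform limit of smooth potentials in $\Theta(2M)$. By dominated convergence in (2.1), we may assume that $g$ is smooth. All operator computations below are then valid in each sector.

For a real symmetric differential operator $A$ on the Fock space, put
$$\mathcal E(A)=\langle[A,[H,A]]\rangle=\sum_{l,m}|A_{lm}|^2\,|p_l-p_m|\,u_{lm},\qquad u_{lm}=|\lambda_l-\lambda_m| .$$
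This is a nonnegative quadratic form. For a function $F$ we have $\mathcal E(F)=\hbar^2\mathrm E|\nabla F|^2$.

Write $f=f_k$ and $\Phi=\Phi_f$. By (2.3), both $\mathrm E\bar\Phi^2$ and $\mathrm E[\Phi(\mathbf X)\bar\Phi]$ equal $\int_0^1\operatorname{Tr}(\rho^{1-t}\Phi\rho^t\Phi)dt$. Therefore
$$\begin{aligned}\mathrm E\zeta(f)^2&=\frac12\sum_{u_{lm}>0}|\Phi_{lm}|^2|p_l-p_m|\Big(\coth\frac{u_{lm}}2-\frac2{u_{lm}}\Big)\\&\le\frac12\sum_{l,m}|\Phi_{lm}|^2|p_l-p_m|\min(1,u_{lm}).\end{aligned}\tag{4.4}$$
Let $\kappa=\hbar|k|$. Lemma 1 gives $\mathcal E(\Phi)\le C(1+\kappa^2)V$, which settles the case $\kappa\le1$.

Assume now $\kappa>1$. By separating $u\ge\kappa^2/2$ from $u<\kappa^2/2$, we see that
$$\min(1,u)\le\frac{2u}{\kappa^2}+2u\Big(1-\frac{u^2}{\kappa^4}\Big)^2\qquad(u\ge0).$$
Inserting this in (4.4) gives
$$\mathrm E\zeta(f)^2\le\kappa^{-2}\mathcal E(\Phi)+\mathcal E(A),\qquad A=\Phi-\kappa^{-4}[H,[H,\Phi]] .$$
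It remains to prove that $\mathcal E(A)\le CV$.

For the rest of this proof, every derivative includes a factor $\hbar$. The kinetic energy is then $H_0=-\frac12\Delta$, and $|\partial^\gamma f|\le C\kappa^{|\gamma|}$. Direct computation gives
$$[H,[H,\Phi]]=\tfrac14\Delta^2\Phi+\nabla\Phi\cdot\nabla U_\theta+\nabla\cdot(\operatorname{Hess}\Phi)\nabla .$$
Thus $A=F-Q$, where
$$F=\Phi_{f-\kappa^{-4}\Delta^2f}-\kappa^{-4}\nabla\Phi\cdot\nabla U_\theta,\qquad Q=\sum_eQ_e,\qquad Q_e=D_e\cdot b(x_i-x_j)D_e .$$
Here $e=\{i,j\}$ runs over pairs, $D_e=\nabla_i-\nabla_j$ and $b=\kappa^{-4}\operatorname{Hess}f$. In particular $|\partial^\gamma b|\le C\kappa^{|\gamma|-2}$.

In $f-\kappa^{-4}\Delta^2f$, the term with four derivatives on the cosine cancels. So this function has a gradient bounded by $C$. It follows that $|\nabla_iF|\le Cn_i^+(0)^2$, and $\mathcal E(F)\le CV$ by Lemma 1.

Let $g_e$ denote the potential of the pair $e$. Then
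$$[H,Q]=\sum_e[H_0,Q_e]+\sum_{e'\cap e\neq\emptyset}[g_{e'},Q_e].$$
Each term $\mathcal T$ of these sums is antisymmetric, and it commutes with $Q_{e''}$ unless they share an index. Hence
$$\mathcal E(Q)=2\sum\langle Q_{e''}\Omega,\mathcal T\Omega\rangle_{L^2},$$
where the operators act on the variable $x$, and the sum is over the $\mathcal T$ and $e''$ that share an index.

Each integrand vanishes unless the indices involved form a cluster $I$. We have
$$[H_0,Q_e]=D_e\cdot[H_0,b]D_e,\qquad[H_0,b]=-\Delta b-\nabla b\cdot D_e .$$
The bounds on the derivatives of $b$ therefore give
$$|Q_{e''}\Omega|\le C\kappa^{-1}\Omega_I,\qquad|[H_0,Q_e]\Omega|\le C\kappa\,\Omega_I,\qquad|[g_{e'},Q_e]\Omega|\le C\,\Omega_I .$$
So each integrand is at most $C\Omega_I^2$, and each cluster occurs a bounded number of times. Lemma 2 yields $\mathcal E(Q)\le CV$. Finally $\mathcal E(A)\le2\mathcal E(F)+2\mathcal E(Q)\le CV$. □

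### 4.4 Proof of Theorem 3.3

We start with the size of the net.

**Proposition 1.** *For every $\delta\in(0,1]$ there is a $\delta$-net with at most $\exp(C\delta^{-d/2s})$ elements.*

*Proof.* *Step 1: regularity of the mean.* Exchange of particles makes the pair correlation vary on the scale $\hbar$ near the origin. To get bounds uniform in $\hbar$, we differentiate only along the vector fields $\xi=\chi(x/2)\,x_a\partial_b$, $1\le a,b\le d$, which vanish at the origin. We claim that, for $m\le s$ such fields and $f\in C^s$ supported in $B(o,2R)$,
$$|\mathrm E_\vartheta\Phi_{\xi_1\cdots\xi_mf}(\mathbf X)|\le CV\|f\|_\infty\qquad(\vartheta\in\Theta).\tag{4.5}$$

Fix $i$ and let $\mathcal D_\xi=\sum_l\xi(x_l-x_i)\cdot\nabla_l$. Since $\xi(o)=0$, the point $x_i$ does not move, and $\mathcal D_\xi[f(x_j-x_i)]=(\xi f)(x_j-x_i)$.

Integrate by parts $m$ times in (2.1), with $\pi$ and $B$ fixed and with $y$ following $x$. This replaces $\xi_1\cdots\xi_mf$ by $f$ and produces a polynomial weight of degree at most $m$. Its arguments are iterated $\mathcal D$-derivatives of the exponent in (2.1), together with the divergences of the $\mathcal D_\xi$ and their derivatives.

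An iterated derivative of $x_l$ has the form $\widetilde\xi(x_l-x_i)$, with $\widetilde\xi$ smooth and supported in $B(o,4R)$. The same derivative of $y_l$ is
$$\widetilde\xi(x_l+y_l-x_i)-\widetilde\xi(x_l-x_i),$$
which is bounded by $C\min(1,|y_l|)$. Both vanish unless $l$ belongs to
$$I_i=\{l:\ x_l\text{ or }x_{\pi(l)}\text{ lies in }B(x_i,4R)\}.$$
So the derivatives of $\omega_l(t)$ are bounded by $C$, and those of $|y_l|^2/\hbar^2$ by $CY_l^2$. The weight is therefore at most $C(\sum_{l\in I_i}Y_l^2)^s$.

We have $|I_i|\le2Y_i$, and each $l$ lies in at most $Y_l$ of the sets $I_i$. Hence the left side of (4.5) is at most
$$C\|f\|_\infty\,\mathrm E\sum_i\sum_{l\in I_i}Y_i^sY_l^{2s}\le C\|f\|_\infty\,\mathrm E\sum_iY_i^{4s+1}.$$
Lemma 1 now gives (4.5).

Let $\chi_0=\chi-\chi(2\,\cdot)$, which is supported in the annulus $R/2\le|x|\le2R$. For smooth $u$ supported in this annulus,
$$u\,\partial_b\psi=\sum_ax_a\partial_b\big(ux_a|x|^{-2}\psi\big)+u'\psi,$$
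where $u'$ is smooth with support in the annulus. By induction, $\chi_0\partial^\gamma\psi$ is a finite sum of terms $\xi_1\cdots\xi_m(u\psi)$ with $m\le|\gamma|$. The fields $x_a\partial_b$ commute with dilations, so (4.5) implies
$$|\mathrm E_\vartheta\Phi_{(\chi_0\partial^\gamma\psi)(2^j\cdot)}(\mathbf X)|\le CV\sup_{B(o,2R)}|\psi|\qquad(|\gamma|\le s,\ j\ge0).\tag{4.6}$$

*Step 2: covering.* Put $g_j(x)=\chi(x/2)\big(g(2^{-j}x)-g(o)\big)$. Then $\|g_j\|_{H^s}\le C2^{-j}$, and we have the uniformly convergent expansion
$$g=g(o)\chi+\sum_{j\ge0}(\chi_0g_j)(2^j\cdot).$$
Write $(1-\Delta)^s=\sum_{|\gamma|\le s}c_\gamma\partial^{2\gamma}$ and $\psi_{j,\gamma}=c_\gamma\partial^\gamma(1-\Delta)^{-s}g_j$. These functions are linear in $g$ and of class $C^s$. They satisfy
$$g_j=\sum_{|\gamma|\le s}\partial^\gamma\psi_{j,\gamma},\qquad\|\psi_{j,\gamma}\|_{H^{2s}}\le C2^{-j}.$$

We use the theorem of Birman and Solomjak [5]: when $2s>d/2$, the unit ball of $H^{2s}$ on a cube is covered by $\exp(C\epsilon^{-d/2s})$ balls of radius $\epsilon$ in the supremum norm.

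Partition $\Theta$ into cells on which $\alpha$ and $g(o)$ vary by at most $c\delta$, and each $\psi_{j,\gamma}$ varies by at most $c2^{-j/2}\delta$ on $B(o,2R)$. Only finitely many $j$ impose a constraint. The logarithm of the number of cells needed is at most
$$C\log(2/\delta)+C\sum_{j\ge0}(2^{j/2}\delta)^{-d/2s}\le C\delta^{-d/2s}.$$
If $c$ is small, (4.6) and Lemma 1 show that any two points of a cell satisfy (3.3). Choose one point in each cell. □

*Proof of Theorem 3.3.* Put $\mathcal N=\delta V=K^d\tau$. Since $s>d/2$, Proposition 1 gives
$$\log|\Theta_\delta|\le CK^d\tau^{d/2s}\le C\mathcal N .$$

Let $\theta$ be the true parameter, and let $\theta^\star=(\alpha^\star,g^\star)\in\Theta_\delta$ satisfy (3.3). The negative log-likelihood of the hidden paths is $\Gamma(\vartheta)=\bar U_\vartheta+\log Z(\vartheta)$. With $h=\theta^\star-\theta$, the sum of the two Kullback-Leibler divergences between $\mathbb P_\theta$ and $\mathbb P_{\theta^\star}$ is
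$$\int_0^1\operatorname{Var}_{\theta+th}(\bar U_h)\,dt=\mathrm E_\theta\bar U_h-\mathrm E_{\theta^\star}\bar U_h\le2\mathcal N .$$
Together with Theorem 3.1, this gives
$$\mathrm E_\theta[\Gamma(\theta^\star)-\Gamma(\theta)]\le2\mathcal N,\qquad\|g^\star-g\|_*^2\le C\delta.\tag{4.7}$$

Next we use the likelihood argument of Barron and Cover [4]. The second derivative of $\log Z$ in a direction $h$ is $\operatorname{Var}\bar U_h$. By Theorem 3.1 and the convexity of $\Theta$, every $\vartheta\in\Theta$ satisfies
$$\mathrm E_\theta\,e^{(\Gamma(\theta)-\Gamma(\vartheta))/2}=\frac{Z((\theta+\vartheta)/2)}{\sqrt{Z(\theta)Z(\vartheta)}}\le e^{-cV\mathcal Q(\vartheta-\theta)} .$$
Multiply by $e^{cV\mathcal Q(\vartheta-\theta)}$, sum over $\Theta_\delta$ and apply Jensen's inequality. We obtain
$$cV\,\mathrm E\mathcal Q(\widehat\theta-\theta)\le\log|\Theta_\delta|+\tfrac12\mathrm E[\Gamma(\widehat\theta)-\Gamma(\theta)].$$

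The number of points is the same at all times. So the definition (3.4) gives $\Gamma(\widehat\theta)\le\Gamma(\theta^\star)+\zeta(\phi)$, where $\phi=g^\star-\widehat g$. By (4.7),
$$cV\,\mathrm E\mathcal Q(\widehat\theta-\theta)\le C\mathcal N+\mathrm E|\zeta(\phi)|.\tag{4.8}$$

Since $\phi$ is even and $\phi=\chi\phi$, Fourier inversion gives
$$\zeta(\phi)=(2\pi)^{-d/2}\int\mathcal F\phi(k)\,\zeta(f_k)\,dk .$$
Splitting the integral at $|k|=K$, we get $|\zeta(\phi)|\le\|\phi\|_*\Xi_1+C\|\phi\|_{H^s}\Xi_2$, where
$$\Xi_1^2=\tau\int_{|k|\le K}\zeta(f_k)^2dk,\qquad\Xi_2^2=\int_{|k|>K}|k|^{-2s}\zeta(f_k)^2dk .$$
By Theorem 3.2 and (3.2), $\mathrm E\,\Xi_1^2\le CV\mathcal N$ and $\mathrm E\,\Xi_2^2\le CVK^{d-2s}=C\mathcal N^2$. Also $\|\phi\|_{H^s}\le C$.

Let $u=\mathrm E\mathcal Q(\widehat\theta-\theta)$. Dividing (4.8) by $V$ and using (4.7), we find
$$u\le C\delta+C\sqrt{\delta(u+\delta)},$$
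and hence $u\le C\delta$.

Finally, splitting frequencies at $K$ once more,
$$\|\widehat g-g\|_2^2\le\tau\|\widehat g-g\|_*^2+CK^{-2s},\qquad|\widehat\alpha-\alpha|^2\le2\mathcal Q(\widehat\theta-\theta)+2C_0^2\|\widehat g-g\|_2^2 .$$
Since $\tau\delta=K^{-2s}$, the theorem follows. □

### 4.5 Proof of Theorem 3.4

In this subsection, constants may also depend on $(\alpha_0,g_0)$. We first bound the variance of local functions of the paths in a dilute gas.

Fix $t\in(0,\frac12)$ and put $\sigma_t^2=\hbar^2t(1-2t)$. Consider the deviation of $\omega_i(t)$ from the linear interpolation of the lifted path between times $0$ and $\frac12$. Let $\varepsilon_i$ be its first coordinate. Write $i\sim l$ if $|\omega_i-\omega_l|\le R$ at some time in $[0,\frac12]$, so that $i\sim i$. Set
$$S_i=|\varepsilon_i|/\sigma_t+\#\{l:l\sim i\}.$$

**Lemma 3.** *Let $(\alpha,g)\in\Theta$ satisfy (3.5). Let $T=\sum_iT_i$, where $T_i$ is a fixed function of $\omega_i$ and of the set $\{\omega_l:l\sim i\}$, and $|T_i|\le S_i^4$. Then $\operatorname{Var}T\le CV$, uniformly in $t$.*

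*Proof.* Let $\nu_\alpha(d\ell)=e^{\alpha|\ell|}\nu(d\ell)$. The diagonal of the heat kernel decreases in time. So (2.5) and (3.5) show that the loops of duration $j$ have $\nu_\alpha$-mass at most $Ve^\alpha2^{2-j}/j$. In particular $\int|\ell|^2d\nu_\alpha\le8e^\alpha V$.

Let $u(\ell,\ell')\ge0$ be the interaction energy of two loops. By translation invariance,
$$\int|\ell'|\,u(\ell,\ell')\,\nu_\alpha(d\ell')\le8e^\alpha|\ell|\int g\le\frac{|\ell|}2.\tag{4.9}$$

The loop configuration $\eta$ has a Papangelou conditional intensity at most $1$ with respect to $\nu_\alpha$. Consider the reversible birth and death process with this birth rate and unit death rate. Couple two copies so that common loops die together and births agree as often as possible.

By (4.9), the expected total duration of the loops in the symmetric difference decays at rate at least $\frac12$. For bounded $F$, the semigroup therefore satisfies $\operatorname{Var}(P_uF)\le C_Fe^{-u}$. By the spectral theorem the gap is at least $\frac12$; this is the coupling method of [8]. After truncating $T$ and passing to the limit, we get
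$$\operatorname{Var}T\le2\,\mathrm E\sum_{\ell\in\eta}\big(T(\eta)-T(\eta\setminus\ell)\big)^2 .$$

The difference is at most $2\sum_{l\in\ell}\sum_{i\sim l}S_i^4$ in absolute value. Let $j_l$ be the duration of the loop containing the path $l$. Two applications of the Cauchy-Schwarz inequality give
$$\operatorname{Var}T\le8\,\mathrm E\sum_l\sum_{i\sim l}j_lS_lS_i^8\le8\,\mathrm E\sum_l\big(j_l^2S_l^3+S_l^{17}\big).$$
The last sum increases with $\eta$. A process with conditional intensity at most $1$ is stochastically dominated by the reference Poisson process [11]. So we may bound this expectation under the Poisson process of intensity $\nu_\alpha$.

The first halves of the paths in loops of duration $j$ have intensity at most $C2^{-j}$ times Wiener measure started from Lebesgue measure. Indeed, the rest of the loop contributes a heat kernel of duration at least $\frac12$, which is at most $C/z$. Under Wiener measure, $\varepsilon_l/\sigma_t$ is standard normal, and the diameter $D$ of the half path has bounded moments.

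Given the loop containing $l$, the number of $i\sim l$ is at most $j_l$ plus the total duration of the other loops that have a half path meeting $B(x_l,D+R)$. This total is compound Poisson, with $p$-th cumulant at most $C_p(1+D)^d$. The Mecke formula now bounds the expectation by $CV$. □

*Proof of Theorem 3.4.* By (3.1), $g_0(o)>0$. Choose a closed cube on which $g_0>0$ and which is disjoint from its reflection through $o$. It contains $J\ge cK^d$ disjoint cubes $c_a+K^{-1}(0,1)^d$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and put
$$\phi_a(x)=(\partial_1^3\psi)(K(x-c_a))+(\partial_1^3\psi)(K(-x-c_a)),$$
$$g_u=g_0+\epsilon K^{-s}\sum_{a=1}^Ju_a\phi_a,\qquad u\in[-1,1]^J .$$
For a small fixed $\epsilon$, every $(\alpha_0,g_u)$ belongs to the set in the theorem and satisfies (3.5). Let $\Omega_u$ be the corresponding square root of the state.

*Step 1: information in two time slices.* Let $\phi=\sum_a\pm\phi_a$, with any choice of signs. Then $\|\phi\|_\infty\le C$. Moreover $\phi=\partial_1^3\Psi$, where $\Psi$ is supported in $B(o,R)$ and $\|\Psi\|_\infty\le CK^{-3}$. Let $\mathcal G=\sigma(\mathbf X_0,\mathbf X_{1/2})$. We claim that, under every $(\alpha_0,g_u)$,
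$$\operatorname{Var}\mathrm E[\Phi_\phi(\mathbf X_t)\mid\mathcal G]\le CV\min\{1,(K\sigma_t)^{-6}\}.\tag{4.10}$$

The bound $CV$ follows from Lemma 3 applied to $\Phi_\phi(\mathbf X_t)$.

For the other bound, use the tent function on $[0,\frac12]$ with peak $1$ at $t$. The first coordinate of the $i$-th bridge over this interval is $\varepsilon_i$ times the tent plus a remainder. Under the free bridge law the remainder is independent of $\varepsilon_i$. Given all other variables, $\varepsilon_i$ therefore has a density proportional to $e^{-\mathcal V_i}$, where
$$\mathcal V_i=\frac{\varepsilon_i^2}{2\sigma_t^2}+\bar\Phi_{g_u}.$$
Three integrations by parts in $\varepsilon_i$ show that $\Phi_\phi(\mathbf X_t)$ has the same conditional expectation given $\mathcal G$ as $\sum_iT_i$, where
$$T_i=-\frac12\big(e^{\mathcal V_i}\partial_{\varepsilon_i}^3e^{-\mathcal V_i}\big)\sum_{l\ne i}\Psi\big(\omega_i(t)-\omega_l(t)\big).$$
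For $m=1,2,3$ we have $|\partial^m_{\varepsilon_i}\mathcal V_i|\le C\sigma_t^{-m}S_i$. Hence $|T_i|\le C(K\sigma_t)^{-3}S_i^4$, and $T_i$ depends only on the paths $l\sim i$. Lemma 3 proves (4.10).

The same argument applies on $(\frac12,1)$. Since
$$\int_0^{1/2}\min\{1,(K\sigma_t)^{-3}\}\,dt\le\frac C{1+\hbar^2K^2},$$
Minkowski's inequality gives
$$\operatorname{Var}\mathrm E[\bar\Phi_\phi\mid\mathcal G]\le CV/\tau^2 .$$

Recall that $\Omega(x,x')^2$ is the density of $(\mathbf X_0,\mathbf X_{1/2})$. Its logarithmic derivative in the direction $\phi$ is $\mathrm E\bar\Phi_\phi-\mathrm E[\bar\Phi_\phi\mid\mathcal G]$. So the last variance equals $4\|\partial_\phi\Omega\|_2^2$, where $\|\cdot\|_2$ is the Hilbert-Schmidt norm. Averaging over the signs and using (3.2), we obtain
$$\sum_{a=1}^J\|\partial_{u_a}\Omega_u\|_2^2\le C\epsilon^2K^{-2s}V/\tau^2=C\epsilon^2K^d\le C\epsilon^2J.\tag{4.11}$$

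*Step 2: Assouad's argument* (see [20]). For any measurement, the total variation distance between the outcome laws at $u$ and $u'$ is at most
$$\tfrac12\operatorname{Tr}|\Omega_u^2-\Omega_{u'}^2|\le\|\Omega_u-\Omega_{u'}\|_2,$$
where the squares are now operator products.

Take $u$ uniform on $[-1,1]^J$. Let $t_a$ be the mean total variation distance between the laws at $u$ and at $u$ with the sign of $u_a$ reversed. Then $t_a$ is at most twice the mean of $\|\partial_{u_a}\Omega_u\|_2$. By (4.11) and the Cauchy-Schwarz inequality, $\sum_at_a\le C\epsilon J\le J/6$ for $\epsilon$ small.

Let $\widetilde u_a$ be the coefficient of the orthogonal projection of $\widetilde g-g_0$ on $\epsilon K^{-s}\phi_a$. Since $(\widetilde u_a-u_a)^2+(\widetilde u_a+u_a)^2\ge2u_a^2$, the Bayes risk of $\widetilde u_a$ is at least $\frac13-t_a$.

The functions $\phi_a$ are orthogonal, with $\|\phi_a\|_2^2\ge cK^{-d}$. The Bayes risk of $\widetilde g$ is therefore at least
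$$c\,\epsilon^2K^{-2s-d}\sum_{a=1}^J\Big(\frac13-t_a\Big)\ge cK^{-2s}.$$
This completes the proof. □
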